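# Greedy Set Packing Is Optimal up to a Constant Factor, Unless Max-Cut and Subset Sum Are Subexponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** A greedy algorithm approximates set packing on $m$ elements within $\sqrt m$. Known hardness results match the exponent $1/2$, but not the order of growth. We prove that a polynomial time $o(\sqrt m)$-approximation would give subexponential algorithms for Max-Cut, Max-$d$-SAT, and Subset Sum with numbers of linear length. The same holds for ratio $o(m^{1/(b+1)})$ when all elements have a fixed capacity $b$, which matches randomized rounding. For fixed $\ell$ and large $m$, we also obtain ratio $O(\sqrt m/\ell)$ for set packing in polynomial time of degree $\ell+O(1)$. As an unconditional application, the best ratio for combinatorial auctions with general valuations and polynomial communication is $(1+o(1))\sqrt m$.

## 1 Introduction

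Set packing is the allocation problem of a combinatorial auction (CA) with single-minded bidders. Its standard approximation algorithm sorts the sets once and takes them greedily. This gives ratio $\sqrt m$ [14, 19] and also a truthful mechanism [19]. Krysta [17] extended the analysis to general packing programs via LP duality. He stressed that the constant in front of the ratio is one, and showed that no oblivious greedy algorithm does better.

We ask whether any polynomial time algorithm does better by more than a constant factor. For set cover, Feige's threshold [11] answers the corresponding question. For set packing, $\sqrt m$ is often called best possible, but the theorem behind this claim only excludes ratios $m^{1/2-\varepsilon}$. A ratio such as $\sqrt m/\log m$ is consistent with it.

We use the notation of [17]. Let $U$ be a set of $m$ elements with integer capacities $b_e\ge1$. Let $\mathcal S$ be a family of $n$ nonempty subsets of $U$, possibly with repetitions, with costs $c_S\ge0$. The problem (0,1)-PIP is

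$$\max\Big\{\sum_{S\in\mathcal S}c_Sx_S\ :\ \sum_{S\ni e}x_S\le b_e\ \ \forall e\in U,\quad x\in\{0,1\}^{\mathcal S}\Big\}.$$

We call it *$b$-packing* if all $b_e=b$, and *set packing* if $b=1$. Its optimum is denoted $opt$. Logarithms are binary, and $[g]=\{1,\dots,g\}$. A problem with $N$ Boolean variables is *subexponential* if it can be solved in time $O(2^{\delta N})$ for every $\delta>0$.

### 1.1 Our contributions in outline

We construct set packing instances in which it is hard to tell $\Omega(\sqrt m)$ disjoint sets from a constant number. Such an instance can spend only $O(1)$ elements, on average, on each pair of sets in the intended solution. Yet each pair has to compare long strings. Two ingredients make this possible.

The first is a gadget in which $v$ players test long strings for equality using $(1+o(1))v^2$ elements. The strings may have $2^{\Omega(\sqrt{\log v})}$ bits.

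The second splits a polynomial equation in Boolean variables into very many small views. Any sufficiently large constant number of consistent views yields an exact solution. This step does not use the PCP theorem.

### 1.2 Earlier work and our improvements

Ratio $O(m^{1/(b+1)})$ for $b$-packing is achieved by randomized rounding [26] and by a primal-dual algorithm [6]. The hardness of clique [15, 28] excludes ratio $m^{1/2-\varepsilon}$ for set packing [14], and ratio $m^{1/(b+1)-\varepsilon}$ for $b$-packing [8]. The strongest published bound we know for set packing is $\sqrt m/2^{(\log m)^{3/4+\varepsilon}}$. It follows from [16], assuming that NP has no randomized quasi-polynomial time algorithms.

**Our main result.** Fix $b\ge1$. Suppose that $b$-packing with unit costs has a polynomial time $o(m^{1/(b+1)})$-approximation. We prove (Theorem 2, Corollary 1) that all of the following problems are then subexponential:

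- Max-Cut on $N$ vertices;
- Max-$d$-SAT on $N$ variables, for every fixed $d$;
- Subset Sum with $N$ numbers of $O(N)$ bits each.

So if any one of them needs exponential time, the approximation threshold for $b$-packing is $\Theta(m^{1/(b+1)})$. In particular, greedy is then optimal for set packing up to a constant factor.

**The assumption.** We do not use the Exponential Time Hypothesis for 3-SAT or its gap version, since a recent preprint [24] reports that the hypothesis is false (see also [20]). The three problems above are dense. We know of no subexponential algorithm for any of them, and of no reduction to 3-SAT that would give one.

The conclusion cannot be based on $\mathsf P\ne\mathsf{NP}$ without also deriving $\mathsf{FPT}\ne\mathsf{W[1]}$ from $\mathsf P\ne\mathsf{NP}$ (see the end of Section 2). Our hard instances have $n$ quasi-polynomial in $m$, and running times are measured in $n+m$. We make no claim about the case $n\le m^{O(1)}$, or about routing problems.

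**Further results.** The constant in front of $\sqrt m$ depends on the degree of the running time. Mu'alem and Nisan [21] obtain ratio $O(\sqrt m/\ell)$ with degree $O(\ell^2)$. For large $m$ we reduce the degree to $\ell+O(1)$ (Theorem 1), though we do not claim that our algorithm is monotone. The degree must be $\Omega(\sqrt{\ell/\log\ell})$ unless Max-Cut and Subset Sum are both subexponential. When $\ell$ is a small power of $\log m$, our exponent is nearly optimal under the Satisfiability Hypothesis (Section 3).

For CAs with general valuations, Nisan's communication bound [23] excludes ratio $o(\sqrt{m/\log m})$ with polynomial communication. In Section 4 we exclude ratio $(1-\varepsilon)\sqrt m$ without any assumption. The constant one is sharp.

**Known techniques vs ours.** Encoding agreement of partial assignments as a clique or packing problem goes back to [12]. Combining it with dispersers is the method of [28, 7]. For recent parameterized hardness of clique, see [29].

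Lee, Svensson and Thiery [18] test equality with the lines of an affine plane, which handles $v$ strings with $v^2$ elements. Hajiaghayi and Mittal [13, Lemma 10.7] use about $v$ linear maps whose values on any nonzero string include all nonzero vectors. We use their formulation. Their construction handles at most $v^{O(\log v)}$ strings, which is too few here, so we give a different one. Both papers concern sets of bounded size, where the ratio is a constant.

Our decoding step uses expander codes [25] and their tensor products [5]. Guessing partial sums and squaring linear equations are devices from [27, 1].

## 2 The approximation threshold for packing

### 2.1 The upper bound

We first show that any constant in front of $\sqrt m$ can be reached by exchanging few sets at a time.

**Theorem 1.** *For every integer $\ell\ge1$, weighted set packing can be approximated within $8\sqrt m/\ell+2^{\ell^2+2}$ in time $n^\ell$ times a fixed polynomial in $\ell$ and the input length.*

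*Proof.* Fix a target $A>0$ and let $\lambda=A/(\ell\sqrt m)$. Put each set in the first class that fits it:

- *heavy*, if $c_S\ge A/\ell$;
- *small*, if $|S|\le\sqrt m/\ell$;
- *thin*, if $c_S<\lambda|S|$;
- *regular*, otherwise.

A regular set has $A/\ell^2<c_S<A/\ell$ and $|S|<\sqrt m$. We compute three packings.

1. Find the best packing of at most $\ell$ sets.
2. Take small sets greedily, in order of non-increasing cost.
3. Start with $\mathcal P=\emptyset$. Let $\Gamma(\mathcal Q)$ denote the sets of $\mathcal P$ that meet a set of $\mathcal Q$. While $c(\mathcal P)<A$ and some packing $\mathcal Q$ of $\ell$ regular sets has $c(\mathcal Q)\ge2c(\Gamma(\mathcal Q))$, replace $\Gamma(\mathcal Q)$ by $\mathcal Q$.

An exchange gains at least $c(\mathcal Q)/2>A/(2\ell)$, so there are at most $2\ell$ exchanges. Suppose that all three packings have cost below $A$. Let $\mathcal O$ be an optimal packing.

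**Bounding the first three classes.** By step 1, $\mathcal O$ has fewer than $\ell$ heavy sets, and hence their total cost is below $A$. A set taken in step 2 blocks at most $\sqrt m/\ell$ sets of $\mathcal O$ that were still available, none of larger cost. So the small sets of $\mathcal O$ cost at most $A\sqrt m/\ell$. Its thin sets cost at most $\lambda m=A\sqrt m/\ell$.

**Bounding the regular sets.** The final $\mathcal P$ has fewer than $\ell^2$ sets, and

$$\sum_{T\in\mathcal O}c(\Gamma(\{T\}))\le\sum_{S\in\mathcal P}c_S|S|\le A\sqrt m .$$

Thus the regular sets $T\in\mathcal O$ with $c(\Gamma(\{T\}))>\ell c_T/2$ cost at most $2A\sqrt m/\ell$ in total. If $\ell$ of the other regular sets of $\mathcal O$ had the same $\Gamma(\{T\})$, they would form a valid exchange. So there are at most $\ell2^{\ell^2}$ of them, and they cost at most $A2^{\ell^2}$.

**Finishing the proof.** Failure at target $A$ therefore implies

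$$opt\le A\,(4\sqrt m/\ell+2^{\ell^2}+1).$$

Start with $A=\max_Sc_S$, which succeeds, and double $A$ until the first failure. The preceding round found a packing of cost at least $A/2$. $\square$

### 2.2 The lower bound

Our source problem is *$d$-Root*. Its input is an integer polynomial $P$ of degree at most $d$ in $N$ variables, with coefficients of absolute value at most $2^{\sqrt N}$. The question is whether $P(x)=0$ for some $x\in\{0,1\}^N$.

**Theorem 2.** *Fix $b\ge1$, $d\ge2$ and $\delta>0$. For every $\beta\ge1$ there is an $\ell=O_{b,d,\delta}(\beta^d\log(2\beta))$ with the following property. Suppose that an algorithm runs in time $O((n+m)^\beta)$ and approximates $b$-packing with unit costs within $m^{1/(b+1)}/\ell$, for all sufficiently large $m$. Then $d$-Root can be solved in time $O(2^{\delta N})$.*

The reduction is deterministic. A randomized approximation algorithm gives a randomized algorithm for $d$-Root. We need four lemmas.

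**An equality gadget.**

**Lemma 1.** *Let $q$ be a prime, $s\ge1$ and $v=q^{s+1}$. There is a ground set of at most $v^2(1+2^{s+1}/q)$ elements, with explicit subsets $B(i,f)$ for $i\in[v]$ and $f\in\mathbb F_q^{2^s}$, such that*

$$B(i,f)\cap B(i',f')=\emptyset\quad\Longleftrightarrow\quad i\ne i'\ \text{ and }\ f=f'.$$

*Proof.* Identify $[v]$ with $G=\mathbb F_q^{s+1}$, whose coordinates we number $0,\dots,s$. Regard $f$ as a multilinear polynomial in $Y_1,\dots,Y_s$. We construct a family $\mathcal M$ of linear maps from these polynomials to $G$. It contains the zero map and satisfies

$$\text{for all } f\ne0 \text{ and } \sigma\in G\setminus\{0\},\ \text{ some } M\in\mathcal M \text{ has } Mf=\sigma. \tag{1}$$

Given such a family, take the ground set $\mathcal M\times G$, and let

$$B(i,f)=\{(M,\,i+Mf):M\in\mathcal M\}.$$

Two such sets meet exactly when $M(f-f')=i'-i$ for some $M$. This gives the stated equivalence.

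The family has three parts.

(a) For $y\in\mathbb F_q$ and $\theta\in\mathbb F_q^s$, take the map $f\mapsto yf(\theta)\cdot(1,\theta)$. These are $q^{s+1}$ maps, including the zero map.

(b) Fix $j\in[s]$ and values $\theta_h\in\mathbb F_q$ for all $h\ne j$. Write

$$f(\theta_1,\dots,\theta_{j-1},Y_j,\dots,Y_s)=\sum_\mu(\phi_\mu Y_j-\psi_\mu)\,\mu, \tag{2}$$

where $\mu$ ranges over the multilinear monomials in $Y_{j+1},\dots,Y_s$. The coefficients $\phi_\mu,\psi_\mu$ are linear in $f$. For each $\mu$ and each $y\in\mathbb F_q$, take the map

$$f\mapsto y\cdot(\phi_\mu,\ \theta_1\phi_\mu,\dots,\theta_{j-1}\phi_\mu,\ \psi_\mu,\ \theta_{j+1}\phi_\mu,\dots,\theta_s\phi_\mu).$$

No value $\theta_j$ is chosen here, which saves a factor $q$. There are $\sum_j2^{s-j}q^s<2^sq^s$ such maps.

(c) For each coefficient $f_\mu$ of $f$ and each $\tau\in G$ with $\tau_0=0$, take the map $f\mapsto f_\mu\tau$. These are $2^sq^s$ maps.

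Hence $|\mathcal M|\le v(1+2^{s+1}/q)$. It remains to prove (1).

If $\sigma_0=0$, use (c) with a nonzero coefficient $f_\mu$ and $\tau=\sigma/f_\mu$. Otherwise write $\sigma=\sigma_0\cdot(1,\theta)$. If $f(\theta)\ne0$, use (a) with $y=\sigma_0/f(\theta)$.

If $f(\theta)=0$, substitute $\theta_1,\theta_2,\dots$ into $f$ one at a time. Let $j$ be the step at which the polynomial becomes identically zero. Then (2) is nonzero, and $\psi_\mu=\theta_j\phi_\mu$ for all $\mu$. So some $\phi_\mu$ is nonzero, and the map in (b) with $y=\sigma_0/\phi_\mu$ sends $f$ to $\sigma$. $\square$

**From agreement to packing.** A *view* is a set $X\subseteq[N]$ together with a list of maps $X\to\{-1,0,1\}$, called its *labels*. Two labels *agree* if they coincide on the intersection of their domains.

**Lemma 2.** *Let $N\ge64$, $t>b\ge1$ and $\log K\ge2t\log^2N$. Suppose we are given $K$ views $X_1,\dots,X_K$, each with at most $R$ labels. In time $K^{O(b)}R^{O(1)}$ one can construct a $b$-packing instance with unit costs, $K\le m\le K^{O(b)}$ and $n\le K^2R^2$, such that:*

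*(i) if all $K$ views have pairwise agreeing labels, then $opt\ge m^{1/(b+1)}/9$;*

*(ii) if $opt\ge t$, then some $t$ of the views have pairwise agreeing labels.*

*Proof.* Let $s=\lceil\log N\rceil$, and choose a prime $q$ with $2^{s+1}<q<2^{s+2}$. Write $q^{s+1}=2\Delta+1$. The gadget of Lemma 1 has at most $2(2\Delta+1)^2\le9\Delta^2$ elements. Also $\log(2\Delta)\le(s+1)(s+2)\le2\log^2N$, so $K\ge2\Delta^t$.

**Defining the players.** We build a graph of large girth on $[K]$, in the manner of [10]. As long as possible, join two vertices that have degree below $\Delta$ and are at distance at least $t$. Every cycle then has more than $t$ edges.

At the end, all vertices of degree below $\Delta$ lie in one ball of radius $t-1$. So there are at most $\Delta^t\le K/2$ of them. Hence the number $k$ of edges satisfies $K\Delta/4\le k\le K^2$. We call the edges *players*.

**The case $b=1$.** For every pair $\{i,j\}$ of distinct vertices, adjacent or not, take a separate copy of the gadget. At most $2\Delta$ players touch $i$ or $j$. Give them distinct indices in this copy. Encode the assignments to $X_i\cap X_j$ injectively as vectors in $\mathbb F_q^{2^s}$. The total number of elements is at least $K$ and at most

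$$\tfrac12K^2\cdot9\Delta^2\le72k^2 .$$

A player $p$ has one set for each choice of two agreeing labels at its endpoints. This set is a union, over all pairs $\{i,j\}$ that $p$ touches, of the gadget set $B(\text{index of }p,\,f)$ in the copy for $\{i,j\}$. Here $f$ encodes the restriction of the chosen labels to $X_i\cap X_j$.

In case (i), let each player use the given labels. In each copy of the gadget all players use the same $f$. So we obtain $k$ disjoint sets.

For (ii), take $t$ disjoint sets. Two sets of the same player meet, so these sets belong to $t$ different players. These edges form a forest, and so they touch at least $t$ vertices. For each touched vertex $i$, take the label of $X_i$ from one of the players touching it. If the labels at $i$ and $j$ come from one player, they agree by construction. Otherwise they agree by Lemma 1, applied to the copy for $\{i,j\}$.

**General $b$.** The new elements are the pairs $(e,J)$, where $e$ is an old element and $J$ is a set of $b-1$ players. A set $S$ of player $p$ becomes

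$$S^+=\{(e,J):e\in S\ \text{ or }\ p\in J\}.$$

Now $m\le72k^{b+1}$, so $k\ge m^{1/(b+1)}/9$. The $k$ sets found in case (i) cover each $(e,J)$ at most $1+(b-1)$ times. This proves (i).

For (ii), consider a feasible family of $t\ge b+1$ new sets. Suppose that two of the corresponding old sets share an element $e$. Choose $b-1$ other sets of the family, and let $J$ contain their players. Then $(e,J)$ is covered $b+1$ times, a contradiction. So the old sets are disjoint, and the case $b=1$ applies. $\square$

**Two standard tools.** The next lemma restates the construction of almost independent sample spaces [22, 2].

**Lemma 3.** *There is an absolute constant $\kappa$ with the following property. Let $K\ge4$, $\tau\le K$ and $0<\varepsilon<1$, and let $w\ge2$ be a power of two. There are a multiple $g\le(w^\tau\varepsilon^{-1}\log K)^\kappa$ of $w$ and sets $A_1,\dots,A_K\subseteq[g]$, computable in time polynomial in $K$ and $g$, that satisfy the following. For any $\tau$ of the sets, the membership vector of a uniformly random point of $[g]$ is within total variation distance $\varepsilon$ of $\tau$ independent bits of mean $1/w$.*

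To obtain this form, take an almost $(\tau\log w)$-wise independent space on $K$ blocks of $\log w$ bits. Repeat each sample point $w$ times, and let $A_i$ consist of the points whose $i$th block is zero.

**Lemma 4.** *Let $w$ divide $g$, and let $\gamma=1/(5000w^3)$. In time $g^{O(g)}$ one can find a $0/1$ matrix $H$ with $g$ columns such that:*

*(a) $Hx$ takes at most $(e(w+1))^{3g/w}$ values for $x\in\{0,1\}^g$;*

*(b) every nonzero vector of $C=\{z\in\mathbb Q^g:Hz=0\}$ has more than $\gamma g$ nonzero entries;*

*(c) every vector of $C$ with at most $\gamma g$ non-integer entries is integral.*

*Proof.* Throw the $g$ coordinates independently and uniformly into $g/w$ buckets, and do this three times. The rows of $H$ are the indicator vectors of the buckets. In each round, the bucket sums of $x$ take at most $\binom{g+g/w}{g/w}\le(e(w+1))^{g/w}$ values. This gives (a).

We claim that, with positive probability, every nonempty set of at most $\gamma g$ coordinates meets some bucket exactly once. If a set of size $j$ has no such bucket in a given round, at least $j/2$ of its members fall into a bucket occupied by an earlier member. This has probability at most $2^j(jw/g)^{j/2}$. So the claim fails with probability at most

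$$\sum_{1\le j\le\gamma g}\Big(\frac{eg}{j}\Big)^j8^j\Big(\frac{jw}{g}\Big)^{3j/2}\le\sum_{j\ge1}\big(8e\sqrt{\gamma w^3}\big)^j<\sum_{j\ge1}3^{-j}<1 .$$

Find a good outcome by exhaustive search. The claim, applied to the nonzero entries of a vector, gives (b). Applied to its non-integer entries, it gives (c). $\square$

*Proof.* (Theorem 2) Let $P$ be an instance of $d$-Root, with $N$ sufficiently large. We use a constant $w\ge2$, a power of two that is chosen at the end. Put

$$\gamma=\frac1{5000w^3},\qquad t=\max\big\{b+1,\ \lceil w^d\ln(2/\gamma^d)\rceil\big\},\qquad \ell=9t,\qquad K=2^{\lceil N^{1/(5d\kappa)}\rceil}.$$

Apply Lemma 3 with $\tau=t$ and $\varepsilon=\gamma^d/(3d)$. We get $g=O(N^{1/(5d)})$ and sets $A_1,\dots,A_K$ of size at most $2g/w$.

A tuple over $[g]$ is *covered* by $A_i$ if all its entries lie in $A_i$. Any $t$ of the sets leave uncovered a fraction of $[g]^d$ that is at most

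$$(1-w^{-d})^t+d\varepsilon<\gamma^d. \tag{3}$$

The same bound holds in $[g]^j$ for $1\le j\le d$, because every extension of an uncovered tuple is uncovered.

Take $H$ and $C$ from Lemma 4. Add fewer than $g^2$ dummy variables, so that $N=g^2r$ for an integer $r$. Arrange the variables in $r$ matrices of size $g\times g$, called *layers*. For $z\in\mathbb Q^N$ and $a\in[g]$, let $z_a\in\mathbb Q^{gr}$ consist of row $a$ of all layers. Finally, let

$$P'(x)=\sum_{h=1}^N(x_h^2-x_h).$$

An integer vector is a root of $P'$ exactly when it is Boolean.

**Guessing a shift.** For each attainable value of $(HZ,ZH^{\mathsf T})$, where $Z\in\{0,1\}^{g\times g}$, select one matrix $Z$ that attains it. This takes time $2^{O(g^2)}=2^{o(N)}$. We enumerate all vectors $x^0$ whose layers are selected matrices. By Lemma 4(a), there are at most $(e(w+1))^{6N/w}$ of them.

For $F\in\{P,P'\}$, expand $F(x^0+z)$ into monomials in $z$, and order the factors of each monomial arbitrarily. Group the monomials by the sequence of rows from which their factors come. This gives

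$$F(x^0+z)=F(x^0)+\sum_{j=1}^d\ \sum_{\mathbf a\in[g]^j}F_{\mathbf a}(z_{a_1},\dots,z_{a_j}), \tag{4}$$

where each $F_{\mathbf a}$ is a $j$-linear form on $\mathbb Q^{gr}$ with integer coefficients. We can evaluate $F_{\mathbf a}$ on any $j$ rows, not only on those named by $\mathbf a$. These extra values provide the redundancy that we need.

**Guessing tables.** For each $F$ and each $\mathbf a\in[g]^j$, we enumerate an integer array $T_{F,\mathbf a}$ indexed by $[g]^j$. It is meant to satisfy

$$T_{F,\mathbf a}[\mathbf u]=F_{\mathbf a}(z_{u_1},\dots,z_{u_j}). \tag{5}$$

For $z\in\{-1,0,1\}^N$, the right side has absolute value at most $2^{\sqrt N}N^{O(d)}$. We restrict the entries to this range. There are $O(g^{2d})=O(N^{0.4})$ entries in all, so there are $2^{O(N^{0.9})}$ choices. We keep only the choices in which

$$\text{every axis-parallel line of every } T_{F,\mathbf a} \text{ belongs to } C, \tag{6}$$

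$$F(x^0)+\sum_{\mathbf a}T_{F,\mathbf a}[\mathbf a]=0\quad\text{for both } F\in\{P,P'\}. \tag{7}$$

A *guess* consists of $x^0$ and such tables.

**Defining the views.** Fix a guess. Let $X_i$ consist of the variables whose row or column belongs to $A_i$. Then $|X_i|\le4N/w$. A label of $X_i$ is an assignment $z:X_i\to\{-1,0,1\}$ with two properties:

- in every layer, all rows and all columns indexed by $A_i$ belong to $C$;
- equation (5) holds for all $F$, all $\mathbf a$, and all $\mathbf u$ covered by $A_i$.

There are at most $R=3^{4N/w}$ labels, and we list them by enumeration.

**A root gives agreeing labels.** Let $x$ be a Boolean root of $P$. Replace each layer of $x$ by the selected matrix with the same value of $(HZ,ZH^{\mathsf T})$, and call the result $x^0$. Put $z=x-x^0$. All rows and columns of all layers of $z$ belong to $C$.

Define the tables by (5). For each row $h$ of $H$ we have $\sum_aH_{ha}z_a=0$, so (6) follows by multilinearity. Equation (7) follows from (4). For this guess, the restrictions of $z$ are pairwise agreeing labels of all $K$ views.

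**Gluing $t$ agreeing labels.** Conversely, suppose that for some guess $t$ views have pairwise agreeing labels. Let $I$ be the union of their sets $A_i$. By (3), $I$ misses fewer than $\gamma g$ points. Together the labels define a partial assignment $z$ on all rows and columns indexed by $I$. In each layer these rows and columns belong to $C$.

By Lemma 4(b), a vector of $C$ is determined by its restriction to $I$. So there is a linear map $E:\mathbb Q^I\to C$ with $E(y|_I)=y$ for all $y\in C$.

Consider one layer. Let $Z$ be its known $I\times[g]$ submatrix, and define the $g\times g$ matrix $Z^*=EZ$. Every column of $Z^*$ lies in $C$. The columns indexed by $I$ coincide with the known ones. Every row of $Z^*$ is a linear combination of rows of $Z$, so it also lies in $C$.

For $a\in I$, row $a$ of $Z^*$ and row $a$ of $Z$ are thus two vectors of $C$ that coincide on $I$. Hence they are equal. In particular, every column of $Z^*$ is integral on $I$, and so it is integral by Lemma 4(c).

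Doing this in all layers gives an integer vector $z^*$. All its columns lie in $C$, and $z^*_a=z_a$ for all $a\in I$.

**The glued vector gives a root.** Fix $F$ and $\mathbf a\in[g]^j$, and consider the array

$$D[\mathbf u]=T_{F,\mathbf a}[\mathbf u]-F_{\mathbf a}(z^*_{u_1},\dots,z^*_{u_j}).$$

By (6) and multilinearity, all its axis-parallel lines belong to $C$. A nonzero array with this property has more than $(\gamma g)^j$ nonzero entries. Indeed, a line through a nonzero entry exhibits more than $\gamma g$ nonzero parallel slices, and induction on $j$ applies to each slice.

On the other hand, $D$ vanishes on every tuple covered by one of our $t$ sets. By (3), it has fewer than $\gamma^dg^j\le(\gamma g)^j$ nonzero entries. Therefore $D=0$.

So (5) holds for $z^*$ and all $\mathbf u$, including $\mathbf u=\mathbf a$. By (4) and (7), the integer vector $x^0+z^*$ is a root of both $P$ and $P'$. It is thus a Boolean root of $P$.

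**Finishing the proof.** For each guess, apply Lemma 2 and run the approximation algorithm. Answer yes if some run returns at least $t$ sets.

If $P$ has a Boolean root, some instance has $opt\ge m^{1/(b+1)}/9$. On that instance the algorithm returns at least $\ell/9=t$ sets. If $P$ has no Boolean root, every instance has $opt<t$.

Each instance has $n+m\le3^{8N/w}2^{o(N)}$. So the total time is

$$2^{O((\beta+\log w)N/w)+o(N)},$$

with an absolute constant in the $O(\cdot)$. A suitable $w=O_\delta(\beta)$ makes this $O(2^{\delta N})$. Then $\ell=O_{b,d,\delta}(\beta^d\log(2\beta))$. $\square$

**Corollary 1.** *Fix $b\ge1$, and consider $b$-packing with unit costs.*

*(i) If there is a polynomial time $o(m^{1/(b+1)})$-approximation, then Max-Cut, Max-$d$-SAT for every fixed $d$, and Subset Sum with $O(N)$-bit numbers are all subexponential.*

*(ii) Suppose that Max-Cut, or Subset Sum with $O(N)$-bit numbers, is not subexponential. If ratio $m^{1/(b+1)}/\ell$ is achieved for a constant $\ell\ge2$ and all large $m$ in time $O((n+m)^\beta)$, then $\beta=\Omega(\sqrt{\ell/\log\ell})$.*

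*Proof.* The size of a cut is a quadratic polynomial in the Boolean variables. The number of satisfied clauses is a polynomial of degree $d$. In both cases, subtracting each possible value gives polynomially many instances of $d$-Root.

For Subset Sum, write all numbers in base $2^{\lceil N^{1/3}\rceil}$. There are $O(N^{2/3})$ digit positions, and each carry is at most $N$. Enumerate the $2^{o(N)}$ sequences of carries. Each sequence gives one linear equation per position. The sum of the squares of these equations has coefficients of size $2^{O(N^{1/3})}$, so it is an instance of 2-Root.

Now apply Theorem 2. For (i), an $o(m^{1/(b+1)})$-approximation satisfies its hypothesis for every $d$ and $\delta$. For (ii), take $d=2$ and a sufficiently small fixed $\delta$. $\square$

Some assumption at least as strong as $\mathsf{FPT}\ne\mathsf{W[1]}$ is necessary. If $\mathsf{FPT}=\mathsf{W[1]}$, we can find $\min\{opt,\ell^2\}$ disjoint sets in polynomial time, for some slowly growing $\ell=\ell(m)\to\infty$. A packing has at most $\ell\sqrt m$ sets of size above $\sqrt m/\ell$, and greedy handles the smaller sets within $\sqrt m/\ell$. The better of the two solutions has ratio $O(\sqrt m/\ell)=o(\sqrt m)$ for unit costs.

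## 3 An application to the trade-off between time and ratio

The Satisfiability Hypothesis (SH) [20], stated for the number $L$ of clauses, says that 3-SAT cannot be solved in time $2^{O(L^{1-\eta})}$ for any $\eta>0$. Under SH, the exponent in Theorem 1 is nearly optimal when $\ell$ grows slowly with $m$.

**Theorem 3.** *Fix $0<\alpha<1/2$, and let $\ell=\lceil(\log m)^\alpha\rceil$. For large $m$, set packing with unit costs can be approximated within $\sqrt m/\ell$ in time $(n+m)^{O(\ell)}$. Assuming SH, this is impossible in time $(n+m)^{O(\ell^{1-\varepsilon})}$, for every $0<\varepsilon<1$.*

*Proof.* The upper bound is Theorem 1 with parameter $9\ell$, since $2^{81\ell^2+2}=m^{o(1)}$.

For the lower bound we use Dinur's theorem [9]. It maps a 3-CNF formula, in polynomial time, to one that is longer by only a polylogarithmic factor. Satisfiability is preserved. In the unsatisfiable case, every assignment violates at least a constant fraction $\gamma_0$ of the clauses. So it suffices to solve this gap problem, for $L$ clauses, in time $2^{O(L^{1-\eta'})}$ for some $\eta'>0$.

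Let $w=\Theta(L^\eta)$ be a power of two, $t=\lceil8w/\gamma_0\rceil$, and $\log K=\lceil(9t)^{1/\alpha}\rceil$. Apply Lemma 3 with $\tau=2$ and error $w^{-3}$. For a sufficiently small constant $\eta>0$, each of $g$, $w$ and $\log K$ is at most $\sqrt L$.

Split the clauses into $g$ groups of size at most $2L/g$. View $i$ consists of the variables in the groups indexed by $A_i$. Its labels are the Boolean assignments that satisfy these groups. There are at most $2^{12L/w}$ labels.

Fix $t$ of the sets $A_i$, and let $W$ count those that contain a random point of $[g]$. Then $\mathbb EW\ge t/(2w)$, and any two membership indicators have covariance at most $2w^{-3}$. For large $L$, Chebyshev's inequality gives

$$\Pr[W=0]\le\frac{2w}{t}+\frac8w<\frac{\gamma_0}2 .$$

So $t$ agreeing labels extend to an assignment that violates fewer than $\gamma_0L$ clauses. Conversely, a satisfying assignment gives agreeing labels for all views.

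Apply Lemma 2 with $b=1$ and $N=3L$. This is allowed because $\log K\ge81t^2\ge2t\log^2N$. The resulting instance has $9t\le\ell=O(w)$ and $n+m=2^{O(L/w)}$. An algorithm with ratio $\sqrt m/\ell$ returns at least $t$ sets exactly when the formula is satisfiable. The total time would be $2^{O(L/w^{\varepsilon})}=2^{O(L^{1-\eta\varepsilon})}$, contradicting SH. $\square$

## 4 An application to combinatorial auctions

By Corollary 1, no polynomial time algorithm for single-minded bidders, truthful or not, improves on the mechanism of [19] by an unbounded factor, unless all the problems listed there are subexponential. For general bidders we obtain an unconditional statement with a sharp constant.

There are $m$ goods in unit supply. Bidder $i$ privately knows a monotone valuation $v_i$, with $v_i(\emptyset)=0$. The bidders communicate on a shared blackboard, and the goal is an allocation of maximum total value.

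**Theorem 4.** *A greedy protocol achieves ratio $\sqrt m+1$ with communication polynomial in $m$, the number of bidders and the bit length of the values. For every fixed $0<\varepsilon<1$ and all large $m$, any randomized protocol that achieves ratio $(1-\varepsilon)\sqrt m$ with probability at least $2/3$ needs $2^{2^{\Omega(\sqrt{\log m})}}$ bits. This holds even for $0/1$ valuations and at most $\sqrt m$ bidders.*

*Proof.* **The protocol.** In each round, choose an unserved bidder $i$ and a bundle $S$ of unsold goods that maximize $v_i(S)/(|S|+\sqrt m)$. Give $S$ to $i$. Each bidder announces one bundle and one value per round.

Let $O_j$ be the bundle of bidder $j$ in an optimal allocation. Charge it to the first round in which $j$ is served or a good of $O_j$ is sold. The pair $(j,O_j)$ was a candidate in that round. A round that sells $S$ to $i$ is charged at most $|S|+1$ bundles, of total size at most $m$. Their total value is therefore at most

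$$\frac{v_i(S)}{|S|+\sqrt m}\,\big(m+(|S|+1)\sqrt m\big)\le(\sqrt m+1)\,v_i(S).$$

**The lower bound.** We follow Nisan's reduction [23], with Lemma 1 in place of random partitions. Let

$$s=\Big\lfloor\tfrac12\sqrt{\log m}\Big\rfloor,\qquad y=\big((1-\varepsilon/2)\sqrt m\big)^{1/(s+1)}=2^{(1-o(1))\sqrt{\log m}} .$$

By [3], there is a prime $q\in[y-y^{0.525},y]$. Then $k=q^{s+1}$ equals $(1-\varepsilon/2-o(1))\sqrt m$, and $2^{s+1}/q=o(1)$. So the gadget of Lemma 1 fits into $m$ goods, and $k>(1-\varepsilon)\sqrt m$.

In promise disjointness, $k$ players hold subsets $D_1,\dots,D_k$ of a set of size $R$. The subsets either are pairwise disjoint or have an element common to all of them. Deciding which case holds needs $\Omega(R/k^2)$ bits of randomized communication [4].

Take this set to be $\mathbb F_q^{2^s}$, so that $R\ge2^{2^s}$. Bidder $i$ has value one for a bundle that contains $B(i,f)$ for some $f\in D_i$, and value zero otherwise. By Lemma 1, the optimum is $k$ if there is a common element, and at most one if the subsets are disjoint. A protocol with ratio below $k$ distinguishes the two cases, using $k$ further bits to announce the values. The bound follows. $\square$
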